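# Learning Compliance Ex Ante: Sharp Rates under Heterogeneous Expected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker (PM) must decide whom to offer a new program, having seen the target population choose only among other risky prospects. We determine how well take-up can be learned from such data. Individuals maximize expected utility without error and have no private information about outcomes. Their utilities follow an unknown distribution on the almost stochastic dominance class, and a margin condition limits near-indifference. The best $K$ population choice shares determine the take-up of a new program to worst-case order $(\log K)^{-2}$. Now suppose that $n$ respondents make $k$ binary choices each, in a survey that does not depend on the program. For a fixed VC class of policies and a soft budget constraint, the minimax regret is of order $n^{-1/2}+[(k+\log n)\log n]^{-1}$. Under risk aversion, the two rates become $(\log K)^{-3}$ and $n^{-1/2}+[(k+\log n)^2\log n]^{-1}$. The optimal procedures use bounds on take-up that remain valid without the margin condition.

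**Key words:** Policy learning; Ex ante evaluation; Random expected utility; Compliance guarantee

**JEL Classification:** C14, C25, C44, D81

## 1. Introduction

An experiment can tell a policymaker (PM) what a program does to those who take it. It says much less about who will take the program when it is offered elsewhere. Chan, Marmer, and Song (2025), henceforth CMS, build a theory of policy learning on this distinction. Outcome distributions and costs carry over from a source population to a target population, but preferences do not. The PM knows only that each utility function lies in the class underlying almost first-order stochastic dominance (Leshno and Levy, 2002). Her maximin policy gives priority to groups that would accept under every utility in that class.

This guarantee is silent about any other group, even one in which nearly everybody would accept. A natural response is to learn about preferences in the target population. The program is new, so its take-up has not been observed. However, people have accepted or declined other risky prospects, and surveys can record their choices between lotteries (Binswanger, 1980). With a parametric utility function, such data yield a forecast of take-up. We ask what they yield without one.

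We keep the participation model of CMS and assume that individuals use the same utility function, without error, in all their choices. We impose a margin condition on the share who are nearly indifferent to the program. Let $s=1$ for the utility class of CMS with a positive tolerance parameter, and let $s=2$ for its risk-averse members. We also cover utilities with a bounded derivative of any order $s$.

Our first result concerns identification. There are $K$ lottery choices whose population shares bound the take-up of every program in an interval of length $O((\log K)^{-(s+1)})$. No $K$ moments of the preference distribution achieve a smaller worst-case order.

Our main result concerns policy learning. Each of $n$ respondents makes $k$ binary choices in a survey that may be adaptive but does not depend on the program. The PM then learns the program and selects a policy from a class of VC dimension $v$, under a soft budget constraint. With $N=n/v$, her minimax regret relative to a PM who knows take-up is of order

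$$\frac{1}{\sqrt N}+\frac{1}{(k+\log N)^s\log N}.\tag{1.1}$$

The lower bound holds for arbitrary yes-or-no questions, provided that the constant in the margin condition is not too small. Choices between lotteries attain it.

Data with one decision per person, such as unlinked take-up records from earlier programs, therefore reduce worst-case regret only logarithmically. This is so however those programs were selected, and even though the data come from the target population itself. It gives a foundation for treating take-up as ambiguous. By contrast, polynomially many choices *by the same person* give polynomial rates. Moreover, learning need not sacrifice the guarantee. Without any margin condition, our policy performs as well as every guaranteed-compliance policy in the class, up to an expected loss of order $N^{-1/4}$.

The paper belongs to the literature on statistical treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021), where the first term of (1.1) is familiar. The second term is the price of evaluating the program ex ante, in the sense of Todd and Wolpin (2008).

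There is also a literature on recovering distributions of preferences. Gul and Pesendorfer (2006) establish identification for random expected utility with finitely many prizes when all menus are observed. Gautier and Kitamura (2013) obtain rates for binary choice with finite-dimensional random coefficients. Ge et al. (2026) recover moments of finite-dimensional linear utilities from few comparisons per respondent. Manski (2007) and Kitamura and Stoye (2019) bound counterfactual choice probabilities for a given data set, and Chierichetti et al. (2024) study extrapolation from small menus to large ones over finitely many items. Here the random coefficient is a function, and we optimize over the data collected. To our knowledge, no rates were previously available for this problem.

Our proofs draw on several earlier ideas. Unbiased estimation of polynomial approximations goes back at least to Lepski et al. (1999). The closest antecedent is Tian et al. (2017), who use it to learn a population of coin biases more accurately than any one coin. We combine it with the coverings of Kolmogorov and Tikhomirov (1959), random refinement in the spirit of Rhee and Glynn (2015), and the half-space approximation of Barron (1992). The sampling lower bound hides a parity and applies hypercontractivity, as Gavinsky et al. (2008) do in communication complexity. The main task here is to construct one questionnaire that serves every program and matches the lower bound for every $k$.

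Section 2 describes the model and gives the identification result. Section 3 gives the minimax regret and a policy that attains it. Section 4 illustrates the least favorable populations. Appendix A contains the proofs.

## 2. Compliance Guarantees from Choice Shares

### 2.1. The Policy Objectives

Outcomes lie in $[0,1]$. An individual in the target population has observed covariates $X\in\mathcal X$ and an unobserved utility function $H$, normalized so that $H(0)=0$ and $H(1)=1$. A *population* is a distribution of $(X,H)$. The dependence between $X$ and $H$ is unrestricted.

Let $F_d(\cdot\mid x)$ be the conditional CDF of the potential outcome $Y(d)$. The expected gain from treatment is

$$G(x,h):=\int h(y)\,dF_1(y\mid x)-\int h(y)\,dF_0(y\mid x).$$

**Assumption 2.1** (Participation). Potential outcomes and costs are independent of $H$ given $X$. An individual accepts an offer if and only if $G(X,H)\ge0$.

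This is the participation rule implied by Assumption 2.2 of CMS. The take-up rate of group $x$ is $\pi(x):=P\{G(X,H)\ge0\mid X=x\}$.

The PM values outcomes by a function $q(y,x)$. Write $\tau_q(x):=\mathbf E[q(Y(1),X)-q(Y(0),X)\mid X=x]$. Let $c_O(x)$ and $c_T(x)$ be the mean costs of an offer and of a treatment, and let $B\ge0$ be the budget. We scale $q$, $c_O$, and $c_T$ to lie in $[0,1]$ and call $(F_0,F_1,q,c_O,c_T,B)$ a *program*. The PM learns the program from the source population. We treat it as known, except in Corollary 3.1.

For a fixed penalty $\overline\lambda>0$, an offer policy $g$ has value

$$W(g):=\mathbf E[g(X)\tau_q(X)\pi(X)]-\overline\lambda\Big[\mathbf E\big[g(X)\{c_O(X)+c_T(X)\pi(X)\}\big]-B\Big]^+.\tag{2.1}$$

This is the soft-budget objective in Section 2.5 of CMS, evaluated at the true preferences.

### 2.2. Preferences and Choice Data

For $\epsilon\in(0,1)$, put $\Gamma:=(2-\epsilon)/\epsilon$. Let $\mathcal H_\epsilon$ consist of the normalized, increasing, differentiable functions with $\sup h'\le\Gamma\inf h'$. Its members satisfy $h'\le\Gamma$ and $|G|\le1$.

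**Assumption 2.2** (Utilities). $H$ takes values in a known class $\mathcal H$, which is one of the following:

(a) $\mathcal H_\epsilon$, in which case $s:=1$;

(b) the concave members of $\mathcal H_\epsilon$, in which case $s:=2$;

(c) the $s$ times differentiable members of $\mathcal H_\epsilon$ with $|h^{(s)}|\le M$, for an integer $s\ge2$ and $M>0$.

The groups with guaranteed compliance form the set

$$\mathcal X_c:=\{x:G(x,h)\ge0\text{ for all }h\in\mathcal H\}.$$

Outside this set, the accuracy of a forecast depends on how many people are close to indifference.

**Assumption 2.3** (Margin). $P\{|G(X,H)|\le t\}\le Lt$ for all $t>0$.

This holds whenever the gain has a density bounded by $L/2$. Our lower bounds require $L\ge L_0$, where $L_0$ depends only on $\mathcal H$ and is given in Section 4. Throughout, $c$ and $C$ are positive constants that depend only on $(\mathcal H,L,\overline\lambda)$ and may change between occurrences.

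A *lottery choice* presents two finitely supported distributions $\nu_1$ and $\nu_0$ on $[0,1]$. An individual with utility $h$ answers

$$A(h):=\mathbf 1\Big\{\int h\,d\nu_1\ge\int h\,d\nu_0\Big\}.$$

A *standard gamble* compares a sure outcome $y$ with a lottery on $\{0,1\}$, and so reveals whether $h(y)$ reaches a given threshold.

More generally, call a functional $\lambda(h)=\lambda_0+\sum_{i=1}^d\lambda_ih(y_i)$ *simple*. The question whether $\lambda(h)\ge0$ is a lottery choice. Indeed, place mass $\lambda_i$ at $y_i$, mass $\lambda_0$ at one, and a balancing mass at zero. The positive and negative parts of this signed measure, rescaled, are the two lotteries.

### 2.3. Optimal Bounds on Take-Up

Fix a covariate group and suppress $x$. Suppose that the PM knows, without sampling error, the shares $\mathbf E[A_i(H)]$ for $K$ lottery choices.

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.2 hold, and let $K\ge3$.*

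*(i) There are $K$ lottery choices with the following property. For every $(F_0,F_1)$, there are affine functions $\underline\pi$ and $\overline\pi$ of their shares such that $\underline\pi\le\pi\le\overline\pi$ in every population. If Assumption 2.3 also holds, then*

$$\overline\pi-\underline\pi\le C(\log K)^{-(s+1)}.$$

*(ii) Let $L\ge L_0$, and let $f_1,\dots,f_K$ be any bounded measurable functions on $\mathcal H$. There are a pair $(F_0,F_1)$ and two populations satisfying Assumption 2.3 that have the same values of all $\mathbf E[f_i(H)]$, but whose take-up rates differ by at least $c(\log K)^{-(s+1)}$.*

Part (i) turns choice shares into a guaranteed rate of compliance for any program, whether or not almost dominance holds. Part (ii) shows that no other summary by $K$ moments does better in order. Under the margin condition, predicting every program's take-up to within $t$ requires $\exp\{\Theta(t^{-1/(s+1)})\}$ shares. Risk aversion and finite smoothness reduce the exponent but leave the requirement exponential.

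## 3. Empirical Implementation

### 3.1. Minimax Regret

We now allow for sampling error and for several choices by each person.

**Assumption 3.1** (Sampling and Policies).

(i) The pairs $(X_i,H_i)_{i=1}^n$ are i.i.d. from the target population. A *survey* observes the covariates and interviews the respondents in turn, recording at most $k\ge1$ lottery choices from each. Questions may depend on the covariates, earlier answers, and a random seed, but not on the program.

(ii) $\mathcal G$ is a countable class of measurable maps from $\mathcal X$ to $\{0,1\}$, with VC dimension $v\ge1$ and $N:=n/v\ge3$.

The last clause of (i) makes the problem ex ante. If a single known program could be put to the respondents, they would reveal their participation decisions directly. Section 3.3 considers many known candidate programs.

A decision rule $\hat g$ maps the survey data and the program to a policy in $\mathcal G$. Define

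$$R(n,k):=\inf_{\text{survey},\,\hat g}\ \sup\Big\{\sup_{g\in\mathcal G}W(g)-\mathbf E[W(\hat g)]\Big\},$$

where the outer supremum is over programs and populations satisfying Assumptions 2.1–2.3. Let

$$r:=\frac{1}{(k+\log N)^s\log N}.$$

**Theorem 3.1.** *Under Assumptions 2.1–2.3 and 3.1, with $L\ge L_0$,*

$$c\,(N^{-1/2}+r)\le R(n,k)\le C\,(N^{-1/2}+r).$$

*The lower bound continues to hold if each interview may record any measurable function of $H_i$ with at most $2^k$ values. The upper bound holds for every $L$.*

The theorem has three regimes. For $k$ up to order $\log N$, regret is of order $(\log N)^{-(s+1)}$, and a single well-chosen question attains this rate. Beyond that point, the second term is of order $1/(k^s\log N)$. The rate $N^{-1/2}$, which applies when participation decisions are observed, is reached exactly when $k$ is at least of order $(\sqrt N/\log N)^{1/s}$.

### 3.2. Estimation of the Optimal Policy

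With $k$ answers, one can locate a respondent's utility to accuracy of order $k^{-s}$. Predicting her decision from this estimate gives an error bound of the same order, which falls short of Theorem 3.1. We instead construct scores that may be poor predictions for one person but bound her decision in expectation.

Write $\psi_r(t):=\min\{1,r^2/t^2\}$, with $\psi_r(0):=1$. Let $\mathbf E_h$ denote expectation over the randomization of the questions, for a respondent with utility $h$.

**Theorem 3.2.** *Suppose that Assumption 2.2 holds. For each $N\ge3$ and $k\ge1$, there is a randomized questionnaire of at most $k$ lottery choices with the following property. For every $(F_0,F_1)$, there are scores $\underline a$ and $\overline a$, computed from the record of the interview, such that for all $h\in\mathcal H$:*

*(i) $\mathbf E_h[\underline a]\le\mathbf 1\{G(h)\ge0\}\le\mathbf E_h[\overline a]$;*

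*(ii) $\mathbf E_h[\overline a-\underline a]\le C\psi_r(G(h))$;*

*(iii) $\mathbf E_h[\underline a^2+\overline a^2]\le2+C\sqrt N\,\psi_r(G(h))$.*

When $k\ge C\log N$, the questionnaire begins with standard gambles and then asks about the remaining uncertainty at random locations and scales. No question involves more than five outcomes. For smaller $k$, it consists of one choice involving $O(\log N)$ outcomes.

Administer the questionnaire independently to each respondent. Compute $\underline a_i$ and $\overline a_i$ from $F_0(\cdot\mid X_i)$ and $F_1(\cdot\mid X_i)$, and reset both to one if $X_i\in\mathcal X_c$. Let $\hat g$ maximize over $\mathcal G$ the pessimistic sample objective

$$\hat W(g):=\frac1n\sum_{i=1}^ng(X_i)\Big([\tau_q(X_i)]^+\underline a_i-[-\tau_q(X_i)]^+\overline a_i\Big)-\overline\lambda\Big[\frac1n\sum_{i=1}^ng(X_i)\big(c_O(X_i)+c_T(X_i)\overline a_i\big)-B\Big]^+.$$

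To describe its performance, define

$$\varphi(g):=\mathbf E\big[g(X)\mathbf 1\{X\notin\mathcal X_c\}\psi_r(G(X,H))\big]\quad\text{and}\quad e_N:=N^{-1/2}+N^{-1/4}\sqrt{\varphi(1)}.$$

**Theorem 3.3.** *Under Assumptions 2.1, 2.2, and 3.1,*

$$\mathbf E\Big[\sup_{g\in\mathcal G}\,[\hat W(g)-W(g)]^+\Big]\le Ce_N,$$

*and, for every $g\in\mathcal G$,*

$$\mathbf E[W(\hat g)]\ge W(g)-C\varphi(g)-Ce_N.$$

The theorem does not use the margin condition. We always have $e_N\le2N^{-1/4}$, and $\varphi(g)=0$ if $g$ makes offers only in $\mathcal X_c$. Hence, up to an error of order $N^{-1/4}$, the reported value does not overstate the true value, and $\hat g$ does as well as every guaranteed-compliance policy in $\mathcal G$. When the margin condition holds, the same policy attains the rate in Theorem 3.1 without knowledge of $L$.

Estimation error from the source population enters additively. Suppose that the procedure uses estimates $\hat F_0,\hat F_1,\hat\tau_q,\hat c_O,\hat c_T$ from an independent sample. The estimates $\hat F_d$ are CDFs on $[0,1]$, $|\hat\tau_q|\le1$, and the estimated costs lie in $[0,1]$. With $\Delta:=F_1-F_0$, let

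$$\hat\nu:=\sup_x\Big\{\int|\hat\Delta-\Delta|(y\mid x)\,dy+|\hat\tau_q-\tau_q|(x)+|\hat c_O-c_O|(x)+|\hat c_T-c_T|(x)\Big\}.$$

**Corollary 3.1.** *Under Assumptions 2.1–2.3 and 3.1, the resulting policy has expected regret at most $C(N^{-1/2}+r+\mathbf E[\hat\nu])$.*

### 3.3. Pilots and Unrestricted Utilities

One might hope to escape the logarithmic rate by piloting the candidate programs. Suppose that there are no covariates and that the PM knows a catalogue of pairs $(F_0,F_1)$ in advance. She observes one binary decision from each of $n$ sampled people, choosing each offer adaptively from inside or outside the catalogue. She then selects one candidate, whose value is its mean treatment effect times its take-up rate.

**Corollary 3.2.** *Suppose that Assumptions 2.1–2.3 hold for every candidate, with $L\ge L_0$ and $n\ge3$. For every catalogue, finite or infinite, the minimax regret is at most $C(\log n)^{-(s+1)}$. For some catalogue of size at most $n^C$, it is at least $c(\log n)^{-(s+1)}$.*

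Finally, the bound on marginal utilities cannot simply be dropped. The case $\epsilon=0$ in CMS allows all non-decreasing utilities.

**Proposition 3.1.** *Replace Assumption 2.2 by the class of all normalized non-decreasing functions, and let $L\ge2$. Then $R(n,k)\ge\min\{1,\overline\lambda\}/16$ for all $n$ and $k$.*

## 4. Analytical Illustration

We describe the populations behind the lower bounds in Theorems 2.1 and 3.1. The control outcome is riskless, and all the treatments have the same mean and variance.

### 4.1. Data Generating Process

Fix an infinitely differentiable function $\phi$ on $\mathbf R$, supported in $(0,1)$, with $\phi(1/2)=1$. Take small constants $\tau\le1/8$ and $c_0\le4\tau$, an even integer $m$, and an integer $1\le J\le m$. Under the reference population $P_0$,

$$H(y)=y+8(\tau-Z)\,y(1-y)+c_0m^{-s}\sum_{j=1}^m\xi_j\,\phi(my-j+1),$$

where $Z\sim\text{Uniform}(-\tau/2,\tau/2)$ and $\xi$ is independently uniform on $\{-1,1\}^m$. The variable $Z$ governs overall risk aversion. The signs $\xi_j$ govern small local departures from it.

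Set $Y(0)=1/2$. Treatments are indexed by the subsets $T$ of $\{1,\dots,m\}$ of size $J$. Treatment $T$ puts probability $1/(8J)$ on each $y_j:=(j-1/2)/m$, $j\in T$. Let $\bar y$ and $\bar u$ be the averages of $y_j$ and $y_j(1-y_j)$ over $T$. The outcomes $0$, $1/2$, and $1$ receive the remaining probabilities

$$\frac18-\tau+\frac{\bar u}4+\frac{\bar y}8,\qquad\frac{1-\bar u}2,\qquad\frac14+\tau+\frac{\bar u}4-\frac{\bar y}8.$$

Then $\mathbf E[Y(1)]=1/2+\tau$ and $\mathbf E[Y(1)(1-Y(1))]=1/8$. The local terms in $H$ vanish at $0$, $1/2$, and $1$, so the gain from treatment $T$ is

$$G_T=Z+\beta\sum_{j\in T}\xi_j,\qquad\beta:=\frac{c_0}{8Jm^s}.\tag{4.1}$$

### 4.2. Comparing Populations

Let $\chi_T:=\prod_{j\in T}\xi_j$, and let $w(z)$ be the sign of $\mathbf E_0[\chi_T\mathbf 1\{G_T\ge0\}\mid Z=z]$. This function does not depend on $T$. For $\sigma\in\{-1,1\}$, let $P_{\sigma,T}$ have density $1+\sigma w(Z)\chi_T$ with respect to $P_0$. Put $\gamma:=\beta/\tau$ and $L_0:=4/\tau$.

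**Lemma 4.1.** *The constants $\tau$ and $c_0$ can be chosen, depending only on $\mathcal H$, so that the following statements hold.*

*(i) $H\in\mathcal H$.*

*(ii) Every population with density at most $2$ relative to $P_0$ satisfies Assumption 2.3 with $L=L_0$, for every $T$.*

*(iii) Under $P_0$, every treatment has take-up $1/2$. Under $P_{\sigma,T}$, treatment $T$ has take-up $1/2+\sigma\gamma$, and every other treatment has take-up $1/2$.*

Consider $J=2$. People with $Z$ slightly below zero accept only if both relevant signs are positive. People with $Z$ slightly above zero refuse only if both are negative. Take-up therefore rises if the signs agree in the first group and disagree in the second, although neither sign alone reveals any change.

In general, take-up depends on the joint distribution of $J$ local features. A survey that does not know $T$ cannot detect the change when $J$ is a large multiple of $\log N$ and $m$ is a large multiple of $k+J$. By (4.1), the undetected change in take-up is then of order $r$.

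## Appendix A. Proofs

We use four published results.

**(F1)** (Vaaler, 1985; Graham and Kolesnik, 1991, Theorem A.6.) Let $S(x):=x-\lfloor x\rfloor-1/2$. For each $D\ge1$, there is a real trigonometric polynomial $V$ of period one and degree at most $D$ such that $|S-V|\le\Phi/2$. Here

$$\Phi(x):=\Big(\frac{\sin\pi(D+1)x}{(D+1)\sin\pi x}\Big)^2$$

is also a trigonometric polynomial of degree $D$.

**(F2)** (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1.) Consider a countable class of indicators $g$, or a class of half-space indicators, with VC dimension at most $v\ge1$. For i.i.d. observations $U_i$, a square-integrable $f$, and a universal constant $C$,

$$\mathbf E\sup_g\Big|\frac1n\sum_{i=1}^ng(U_i)f(U_i)-\mathbf E[gf]\Big|\le C\sqrt{v\,\mathbf E[f^2]/n}.$$

**(F3)** (Hypercontractivity; O'Donnell, 2014, Chapter 9.) For $\xi$ uniform on $\{-1,1\}^m$, any real function $f$, and $\rho\in[0,1]$,

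$$\sum_{T\subseteq\{1,\dots,m\}}\rho^{|T|}\big(\mathbf E[f\chi_T]\big)^2\le\big(\mathbf E|f|^{1+\rho}\big)^{2/(1+\rho)}.$$

**(F4)** (Auerbach's lemma.) A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

Lemmas A.1–A.3 give the upper bounds. They use Assumption 2.2, and we suppress $x$.

**Lemma A.1.** *For each integer $m\ge s$, there is a family of at most $e^{Cm}$ subsets $\mathcal K$ of $\mathcal H$, called patches, with the following properties.*

*(i) An adaptive sequence of at most $Cm$ standard gambles finds a patch containing any given $h$.*

*(ii) There are functions $\kappa_{\mathcal K}\ge0$ on $\mathcal H$ that vanish outside $\mathcal K$ and sum to one. Each is a product of at most $Cm$ factors $\kappa(m^sh(y)-t)$, where $0\le t\le m^s$ and $\kappa$ is a fixed smooth function with compact support.*

*(iii) Each patch has simple functionals $\theta_j$ and weights $p_j\in(0,1/2]$, $j\ge1$, with $\sum_jp_j\le Cm$. Each $\theta_j$ involves at most three outcomes and satisfies $|\theta_j|\le1$ on $\mathcal K$ and $|\theta_j|\le Cm^s$ on $\mathcal H$. For every $(F_0,F_1)$, there are numbers $b_0,b_1,\dots$ such that*

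$$G=b_0+\sum_{j\ge1}b_j\theta_j\ \text{ on }\mathcal K,\qquad\sum_{j\ge1}|b_j|p_j^{-1/2}\le\eta:=Cm^{-s}.\tag{A.1}$$

*Only the numbers $b_0,b_1,\dots$ depend on $(F_0,F_1)$.*

**Proof:** Say that an integer $t$ *labels* $h$ at $y$ if $|m^sh(y)-t|<1$. We assign labels in two rounds.

*First round.* Let $t_j$ label $h$ at $j/m$, for $0\le j\le m$, and let $\nabla$ be the backward difference. Then $0\le t_j\le m^s$ and

$$\sum_{j=s}^m|\nabla^st_j|\le Cm.\tag{A.2}$$

In cases (a) and (c), this holds because each $s$-th difference of $h$ on the grid is $O(m^{-s})$. In case (b), the second differences of $h$ have one sign, and their absolute sum telescopes to at most $\Gamma/m$.

There are at most $e^{Cm}$ such vectors $(t_j)$. To find the vector $t_j=\lfloor m^sh(j/m)\rfloor$, use bisection for its first $s$ entries. Find each later entry by moving in unit steps from the value that would make $\nabla^st_j=0$. By (A.2), this takes at most $Cm$ standard gambles.

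*Second round.* Consider a nonempty set of utilities sharing a first-round vector, and fix a member $h_*$. We claim that there are positive integers $n_j$, with $\sum_jn_j\le Cm$, such that the difference $f$ of any two members satisfies

$$|f'|\le Cn_jm^{1-s}\quad\text{on }[(j-1)/m,\,j/m].\tag{A.3}$$

In case (a), take $n_j=1$. In case (c), the Taylor polynomial of $f$ of degree $s-1$ at any $y$ is $O(m^{-s})$ at $s$ consecutive grid points near $y$. Lagrange interpolation bounds its derivative at $y$ by $Cm^{1-s}$, so $n_j=1$ again suffices.

In case (b), let $d_1\ge\dots\ge d_m$ be the chord slopes of $h_*$ on the grid, with $d_0:=\Gamma$ and $d_{m+1}:=0$. Every member has chord slopes within $4/m$ of these. By concavity, its derivative on the $j$-th interval lies in $[d_{j+1}-4/m,\,d_{j-1}+4/m]$. Thus $n_j:=\lceil m(d_{j-1}-d_{j+1})\rceil+8$ proves the claim.

Divide the $j$-th interval into $n_j$ equal pieces. There are at most $Cm$ pieces, and (A.3) gives

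$$|I|\sup_I|f'|\le Cm^{-s}\quad\text{on each piece }I.\tag{A.4}$$

Label the new endpoints from left to right. Applying (A.4) to $h-h_*$ shows that, given the preceding label, each label belongs to a known set of at most $C$ integers. A patch is the set of utilities admitting a complete vector of labels, when this set is nonempty. We index patches by these vectors. The bound on their number and part (i) follow.

Choose a smooth $\kappa\ge0$, supported in $(-1,1)$, with $\sum_{t\in\mathbf Z}\kappa(\cdot-t)=1$. Let $\kappa_{\mathcal K}$ be the product of $\kappa(m^sh(y)-t)$ over the labeled points of $\mathcal K$. Summing over the second-round labels and then over the first-round labels gives (ii).

*Expansion.* Fix $h_{\mathcal K}\in\mathcal K$ and put $f:=h-h_{\mathcal K}$. Let $f_\ell$ be the piecewise linear interpolant of $f$ after each piece has been halved $\ell$ times, with $f_{-1}:=0$. Then $f_\ell\to f$ uniformly, and

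$$f_\ell-f_{\ell-1}=\sum_{j\in\mathcal J_\ell}u_j(h)\Lambda_j.$$

Here $|\mathcal J_\ell|\le Cm2^\ell$, and the $\Lambda_j$ are nonnegative hat functions whose sum over $\mathcal J_\ell$ is at most one. For $\ell=0$, $u_j$ is the value of $f$ at a labeled point. For $\ell\ge1$, it is a midpoint value of $f$ minus the average of the two endpoint values.

The labels and (A.4) give $|u_j|\le C_1m^{-s}2^{-\ell}$ on $\mathcal K$. The bound $h'\le\Gamma$ gives $|u_j|\le C2^{-\ell}$ on $\mathcal H$. Set $b_0:=G(h_{\mathcal K})$ and, for $j\in\mathcal J_\ell$,

$$\theta_j:=\frac{u_j}{C_1m^{-s}2^{-\ell}},\qquad b_j:=C_1m^{-s}2^{-\ell}\int\Lambda_j\,d(F_1-F_0),\qquad p_j:=2^{-1-3\ell/2}.$$

Then $\sum_jp_j\le Cm\sum_\ell2^{-\ell/2}$ and $\sum_j|b_j|p_j^{-1/2}\le Cm^{-s}\sum_\ell2^{-\ell/4}$. This proves (iii). ■

For a finitely supported multi-index $\alpha$, write $|\alpha|:=\sum_j\alpha_j$, $\theta^\alpha:=\prod_j\theta_j^{\alpha_j}$, and $p^\alpha:=\prod_jp_j^{\alpha_j}$.

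**Lemma A.2.** *Let $1\le D\le m$. For each patch and each $(F_0,F_1)$, there are functions $\Pi^\pm=\sum_{|\alpha|\le D}c_\alpha^\pm\theta^\alpha$ such that, on the patch,*

$$\Pi^-\le\mathbf 1\{G\ge0\}\le\Pi^+,\qquad\Pi^+-\Pi^-\le C\psi_{\eta/D}(G),$$

*and*

$$\sum_\alpha|c_\alpha^\pm|\,(p^\alpha)^{-1/2}\le C3^D.\tag{A.5}$$

*Moreover, either both functions equal the same constant in $\{0,1\}$, or $|G|\le2\eta$ throughout the patch.*

**Proof:** Away from its jumps, $\mathbf 1\{\cos2\pi x\ge0\}=1/2+S(x-1/4)-S(x+1/4)$. By (F1) and continuity, this indicator lies everywhere between the two functions

$$\tfrac12+V(x-\tfrac14)-V(x+\tfrac14)\pm\tfrac12\big\{\Phi(x-\tfrac14)+\Phi(x+\tfrac14)\big\}.$$

It also lies between their even parts, which are polynomials $Q^\pm$ of degree at most $D$ in $z=\cos2\pi x$. Since $|z|\le2|\sin\pi(x\pm1/4)|$, on $[-1,1]$ we have

$$Q^-(z)\le\mathbf 1\{z\ge0\}\le Q^+(z),\qquad Q^+(z)-Q^-(z)\le\min\{2,\,8/(Dz)^2\}.$$

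In particular, $|Q^\pm|\le3$, so their Chebyshev coefficients are bounded by $6$. The three-term recurrence shows that the absolute coefficients of the $d$-th Chebyshev polynomial sum to at most $3^d$. Hence those of $Q^\pm$ sum to at most $C3^D$.

If $|b_0|>\eta$, then $G$ has a constant sign on the patch, and we use the corresponding constant. Otherwise, $|G|\le2\eta$, and we set

$$\Pi^\pm:=Q^\pm\Big(\frac{b_0+\sum_jb_j\theta_j}{2\eta}\Big).$$

The weighted coefficient norm in (A.5) is submultiplicative. By (A.1), the argument of $Q^\pm$ has norm at most one. This gives (A.5). ■

**Lemma A.3.** *For each $m\ge s$, there are $K\le e^{Cm}$ lottery choices $A_i$, each involving at most $Cm$ outcomes, with the following property. For every $(F_0,F_1)$, there are functions $\Psi^\pm=w_0^\pm+\sum_{i=1}^Kw_i^\pm A_i$ such that $\sum_{i\ge0}|w_i^\pm|\le e^{Cm}$ and, on $\mathcal H$,*

$$\Psi^-\le\mathbf 1\{G\ge0\}\le\Psi^+,\qquad\Psi^+-\Psi^-\le C\psi_{m^{-s-1}}(G).\tag{A.6}$$

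**Proof:** Apply Lemma A.2 with $D=m$. By Lemma A.1(ii), the functions $\sum_{\mathcal K}\kappa_{\mathcal K}\Pi^\pm_{\mathcal K}$ satisfy (A.6).

Delete the monomials with $p^\alpha<81^{-m}$. By (A.5), this changes each function by at most $C3^m9^{-m}=C3^{-m}$. The number of monomials retained in a patch is at most

$$81^m\sum_\alpha p^\alpha=81^m\prod_j(1-p_j)^{-1}\le e^{Cm}.$$

We are left with linear combinations of at most $e^{Cm}$ functions $\kappa_{\mathcal K}\theta^\alpha$, with absolute coefficients summing to at most $e^{Cm}$. This list of functions does not depend on $(F_0,F_1)$.

It remains to approximate each function in the list by lottery choices. Fix a smooth, compactly supported $\iota$ with $\iota(t)=t$ on $[-1,1]$. Because $\kappa_{\mathcal K}$ vanishes outside $\mathcal K$, we may replace every factor $\theta_j$ by $\iota(\theta_j)$. Thus, on $\mathcal H$,

$$\kappa_{\mathcal K}\theta^\alpha=f(\lambda_1,\dots,\lambda_d),\qquad f(x):=\prod_{i=1}^df_i(x_i),$$

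where $d\le Cm$, each $f_i$ is $\kappa$ or $\iota$, and the $\lambda_i$ are simple functionals bounded by $b:=Cm^s$.

Write $f(x)=\int e^{\mathrm i\omega\cdot x}\hat f(\omega)\,d\omega$. For $x\in[-b,b]^d$ and $a:=b\|\omega\|_1$,

$$e^{\mathrm i\omega\cdot x}=e^{-\mathrm ia}+\int_{-a}^a\mathrm ie^{\mathrm iu}\,\mathbf 1\{\omega\cdot x\ge u\}\,du.$$

Taking real parts gives $f(x)=f_*+\int\mathbf 1\{\omega\cdot x\ge u\}\,d\mu(\omega,u)$ for a constant $f_*$ and a signed measure $\mu$. Since $\hat f$ is a product of $d$ factors taken from two fixed Schwartz functions,

$$|f_*|+\|\mu\|\le\int(1+2b\|\omega\|_1)|\hat f(\omega)|\,d\omega\le e^{Cm}.$$

Draw $K_1$ points from $|\mu|/\|\mu\|$. The sets $\{(\omega,u):\omega\cdot x\ge u\}$, indexed by $x$, have VC dimension at most $d+1$. By (F2), some realization approximates $f-f_*$ uniformly on $[-b,b]^d$, with error at most $C\|\mu\|\sqrt{(d+1)/K_1}$, by a combination of $K_1$ indicators. The absolute coefficients sum to $\|\mu\|$, and each indicator is a lottery choice.

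Take $K_1=\lceil e^{C'm}\rceil$ with $C'$ large enough that the combined error from all these replacements is at most $3^{-m}$. Shift the upper function up and the lower function down by $C3^{-m}$ to restore the first part of (A.6). The second part is preserved, because $|G|\le1$ implies $3^{-m}\le C\psi_{m^{-s-1}}(G)$. ■

We will repeatedly use the following consequence of Assumption 2.3:

$$\mathbf E[\psi_t(G)]\le\int_0^1P\{|G|\le t/\sqrt u\}\,du\le2Lt.\tag{A.7}$$

**Proof of Lemma 4.1:** We have $|H'-1|\le12\tau+c_0\|\phi'\|_\infty$. For $s\ge2$, we also have $|H''+16(\tau-Z)|\le c_0\|\phi''\|_\infty$, where $16(\tau-Z)\in[8\tau,24\tau]$. For $s\ge3$, $|H^{(s)}|\le c_0\|\phi^{(s)}\|_\infty$. Choosing $\tau$ small and then $c_0$ small gives (i).

Under $P_0$, (4.1) shows that $G_T$ is symmetric and has density at most $1/\tau$. This gives (ii) and the first statement in (iii).

For the remaining statements, note that $G_T\ge0$ if and only if at most $t:=\lfloor(Z/\beta+J)/2\rfloor$ signs in $T$ are negative. For $0\le t\le J-1$,

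$$\mathbf E_0[\chi_T\mathbf 1\{G_T\ge0\}\mid Z]=2^{-J}\sum_{i=0}^t(-1)^i\binom Ji=2^{-J}(-1)^t\binom{J-1}t.$$

The expectation is zero for other $t$. Each $t\in\{0,\dots,J-1\}$ has probability $2\beta/\tau$, because $\beta J\le\tau/2$. Therefore,

$$\mathbf E_0[w(Z)\chi_T\mathbf 1\{G_T\ge0\}]=\frac{2\beta}\tau\,2^{-J}\,2^{J-1}=\gamma.\tag{A.8}$$

If $T'\ne T$, then $G_{T'}$ does not depend on some $\xi_j$ with $j\in T$. Averaging over that sign shows that $\mathbf E_0[w(Z)\chi_T\mathbf 1\{G_{T'}\ge0\}]=0$. ■

**Proof of Theorem 2.1:** For (i), apply Lemma A.3 with $m=\lfloor c\log K\rfloor$ and $c$ small. Set $\underline\pi:=\mathbf E[\Psi^-(H)]$ and $\overline\pi:=\mathbf E[\Psi^+(H)]$, and use (A.7). If $m<s$, then $K$ is bounded and the bounds $0$ and $1$ suffice.

For (ii), use the construction of Section 4 with $m=16J$. Then $\binom mJ\ge16^J$ and $\gamma=cJ^{-(s+1)}$. Choose $J=\lceil C\log K\rceil$ with $C$ large enough that $(K+1)2^{-J}\le\gamma/4$.

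Apply (F4) to the span of $1,f_1,\dots,f_K$ in $L^1(P_0)$, and extend the coordinate functionals by the Hahn–Banach theorem. We obtain a basis $(e_i)$ with at most $K+1$ elements, and functions $e_i^*$, such that

$$\mathbf E_0|e_i|=1,\qquad|e_i^*|\le1,\qquad\mathbf E_0[e_ie_j^*]=\mathbf 1\{i=j\}.$$

Let $\mathcal E:=\{\max_i|e_i|\le4^J\}$. Its complement has probability at most $(K+1)4^{-J}\le\gamma/4$. Put $t_{iT}:=\mathbf E_0[w\chi_T\mathbf 1_{\mathcal E}\,e_i]$. The $\chi_T$ are orthonormal, so Bessel's inequality gives

$$\sum_Tt_{iT}^2\le\mathbf E_0[e_i^2\mathbf 1_{\mathcal E}]\le4^J.$$

Thus the average of $|t_{iT}|$ over $T$ is at most $2^{-J}$, and some $T$ satisfies $\sum_i|t_{iT}|\le\gamma/4$. For this $T$, define

$$\Theta:=w\chi_T\mathbf 1_{\mathcal E}-\sum_it_{iT}\,e_i^*.$$

Then $|\Theta|\le2$, $\mathbf E_0[\Theta]=0$, $\mathbf E_0[\Theta f_i]=0$ for every $i$, and $\mathbf E_0|\Theta-w\chi_T|\le\gamma/2$.

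The densities $1\pm\Theta/2$ therefore define populations with the same $K$ moments. Both satisfy Assumption 2.3 by Lemma 4.1(ii). By (A.8), their take-up rates for treatment $T$ differ by $\mathbf E_0[\Theta\mathbf 1\{G_T\ge0\}]\ge\gamma/2$. ■

**Proof of Theorem 3.2:** Let $C_0$ be a sufficiently large constant.

*Case 1: $k<C_0\log N$.* Apply Lemma A.3 with $m=\max\{s,\lfloor c\log N\rfloor\}$. Draw $I$ uniformly from $\{1,\dots,K\}$, ask $A_I$, and use the scores $w_0^\pm+Kw_I^\pm A_I$. Their means are $\Psi^\pm(h)$. Since $m^{-s-1}$ is of order $r$, (i) and (ii) follow. For small $c$, the scores are bounded by $CN^{1/8}$. Since $\psi_r(G)\ge r^2\ge c(\log N)^{-2s-2}$, (iii) follows as well.

*Case 2: $k\ge C_0\log N$.* Take $m=\lfloor ck\rfloor$ and $D=\lceil(\log N)/9\rceil$. The interview described below uses at most $Cm$ questions. We choose $c$ so that $Cm\le k$, and then $C_0$ so that $m\ge\max\{s,D\}$.

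First find a patch containing $h$. Then draw independent nonnegative integers $Z_j$ with $P\{Z_j\ge t\}=p_j^t$. Their sum has mean $\mu\le2\sum_jp_j\le Cm$. Let

$$\mathcal E:=\Big\{\sum_jZ_j\le2\mu+m\Big\}.$$

Outside $\mathcal E$, end the interview. On $\mathcal E$, ask whether $\theta_j(h)\ge U_{jt}$ for each $j$ and $1\le t\le Z_j$, where the $U_{jt}$ are independent and uniform on $[-1,1]$. Code the answers as $\zeta_{jt}\in\{-1,1\}$. They are independent with means $\theta_j(h)$.

For $|\alpha|\le D$, let $\mathcal E_\alpha:=\mathcal E\cap\{Z_j\ge\alpha_j\text{ for all }j\}$. The memoryless property and Markov's inequality give

$$P(\mathcal E_\alpha)\ge p^\alpha\,P\Big\{\sum_jZ_j\le2\mu\Big\}\ge p^\alpha/2.$$

Consequently,

$$\hat\theta_\alpha:=\frac{\mathbf 1_{\mathcal E_\alpha}}{P(\mathcal E_\alpha)}\prod_j\prod_{t=1}^{\alpha_j}\zeta_{jt}$$

has mean $\theta^\alpha(h)$ and second moment at most $2/p^\alpha$.

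If $\Pi^\pm$ are the constants in Lemma A.2, use them as the scores. Otherwise, use $\sum_\alpha c_\alpha^\pm\hat\theta_\alpha$. By (A.5), these series converge absolutely in $L^2$, with norms at most $C3^D$ and means $\Pi^\pm(h)$. Since $\eta/D$ is of order $r$, (i) and (ii) follow. Finally,

$$\mathbf E_h[\underline a^2+\overline a^2]\le2+C9^D\,\mathbf 1\{|G|\le2\eta\}.$$

Here $9^D\le9N^{1/4}$, and $\psi_r(G)\ge c/(\log N)^2$ when $|G|\le2\eta$. This proves (iii). ■

**Proof of Theorem 3.3:** Define $\underline W(g)$ by replacing the two sample averages in $\hat W(g)$ with their expectations. The scores are exact on $\mathcal X_c$. Hence Theorem 3.2(i)–(ii) gives

$$0\le W(g)-\underline W(g)\le(1+\overline\lambda)\,\mathbf E[g(X_i)(\overline a_i-\underline a_i)]\le C\varphi(g).$$

By Theorem 3.2(iii), the multipliers of $g(X_i)$ in both averages have second moments at most $C(1+\sqrt N\varphi(1))$. Since $[\,\cdot\,]^+$ is 1-Lipschitz, (F2) yields

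$$\mathbf E\sup_{g\in\mathcal G}|\hat W(g)-\underline W(g)|\le Ce_N.$$

This proves the first claim. The second follows from

$$W(\hat g)\ge\underline W(\hat g)\ge\underline W(g)-2\sup_{g'\in\mathcal G}|\hat W(g')-\underline W(g')|.\qquad■$$

The next lemma is used for the sampling lower bounds. We write TV for total variation distance.

**Lemma A.4.** *In the construction of Section 4, let $m=16(k+J)$. Let $O$ be any measurable function of $(Z,\xi)$ with at most $2^k$ values. For each $\sigma$, the average over $T$ of the TV between the laws of $O$ under $P_{\sigma,T}$ and $P_0$ is at most $2^{-J-1}$.*

**Proof:** Condition on $Z$, and let $f_o(\xi):=\mathbf 1\{O=o\}$ have mean $\mu_o$. The conditional TV is at most $\frac12\sum_o|\mathbf E[f_o\chi_T]|$.

Take $\rho:=J/(k+J)$, so that $\binom mJ\rho^J\ge(m\rho/J)^J=16^J$. By the Cauchy–Schwarz inequality and (F3), the average of $|\mathbf E[f_o\chi_T]|$ over sets of size $J$ is at most $4^{-J}\mu_o^{1/(1+\rho)}$. By concavity,

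$$\sum_o\mu_o^{1/(1+\rho)}\le2^{k\rho/(1+\rho)}\le2^J.$$

Combining these bounds and integrating over $Z$ gives the result. ■

**Proof of Theorem 3.1:** By (A.7), $\varphi(g)\le\varphi(1)\le2Lr$. Also, $e_N\le2N^{-1/2}+\varphi(1)$. Theorem 3.3 now gives the upper bound.

For the lower bound, let $X$ be uniform on points $x_1,\dots,x_v$ shattered by $\mathcal G$. Take $J=\lceil\log_2(4N)\rceil$ and $m=16(k+J)$. Draw independent uniform signs $\sigma_l$ and sets $T_l$. In group $x_l$, use treatment $T_l$ and preferences $P_{\sigma_l,T_l}$. The assumptions hold by Lemma 4.1.

Set $q(y,x)=\min\{1,\overline\lambda\}y$, so that $\tau_q$ is a positive constant. Set $c_T=0$, $B=0$, and $c_O=\tau_q/(2\overline\lambda)$. Then $W(g)=\tau_q\gamma\,v^{-1}\sum_l\sigma_lg(x_l)$, and regret equals

$$\frac{\tau_q\gamma}v\sum_{l=1}^v\big|\hat g(x_l)-\mathbf 1\{\sigma_l=1\}\big|.\tag{A.9}$$

Fix $l$ and the parameters of the other groups. Let $\mathbb P_{\sigma,T}$ be the law of all survey data, including the seed, when $(\sigma_l,T_l)=(\sigma,T)$. Let $\mathbb P_0$ be the law when group $x_l$ instead has preferences $P_0$. The survey does not use the program, so $\mathbb P_0$ does not depend on $T$.

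Compare the laws in which the first $i$ interviews follow $\mathbb P_0$ and the rest follow $\mathbb P_{\sigma,T}$, for $i=0,\dots,n$. The triangle inequality gives

$$\mathrm{TV}(\mathbb P_{\sigma,T},\mathbb P_0)\le\sum_{i=1}^n\mathbf E_{\mathbb P_0}\big[\mathbf 1\{X_i=x_l\}\,\mathrm{TV}_i(\sigma,T)\big].$$

Here $\mathrm{TV}_i$ compares the two laws of the $i$-th record, given the covariates, the seed, and the earlier records. Given these variables, the record is a fixed function of $H_i$ with at most $2^k$ values. Lemma A.4 therefore implies

$$\binom mJ^{-1}\sum_T\mathrm{TV}(\mathbb P_{\sigma,T},\mathbb P_0)\le N2^{-J-1}\le\frac18.\tag{A.10}$$

The average TV between $\mathbb P_{1,T}$ and $\mathbb P_{-1,T}$ is thus at most $1/4$. The program reveals $T_l$ but does not depend on $\sigma_l$. Hence each term in the sum in (A.9) has expectation at least $3/8$, and $R(n,k)\ge3\tau_q\gamma/8\ge cr$.

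For the other term, fix one treatment $T$ in all groups and put $\gamma':=1/(12\sqrt N)$. Give group $x_l$ the density $1+2\sigma_l\gamma'\operatorname{sign}(G_T)$ relative to $P_0$. Its take-up is $1/2+\sigma_l\gamma'$, so (A.9) holds with $\gamma'$ in place of $\gamma$.

Even if every $H_i$ were observed, the Kullback–Leibler divergence from the law with $P_0$ in group $x_l$ would be at most $4N\gamma'^2$. Pinsker's inequality bounds the corresponding TV by $1/8$. The preceding argument gives $R(n,k)\ge cN^{-1/2}$. Taking the larger of the two lower bounds completes the proof. ■

**Proof of Corollary 3.1:** Condition on the source sample. Let $G'$ and $W'$ be the gain and objective under the estimated program. Integration by parts gives $|G'-G|\le\Gamma\hat\nu$. The two acceptance decisions can therefore differ only if $|G|\le\Gamma\hat\nu$. Assumption 2.3 yields $\sup_g|W'(g)-W(g)|\le C\hat\nu$.

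Next, $\psi_r(G')\le4\psi_{r+\Gamma\hat\nu}(G)$. Indeed, the right side is at least one if $|G|\le2(r+\Gamma\hat\nu)$, and otherwise $|G'|\ge|G|/2$. The proof of Theorem 3.3 uses no property of $\tau_q$ other than $|\tau_q|\le1$. Applying it to $W'$ and using (A.7) gives the result. ■

**Proof of Corollary 3.2:** For the upper bound, apply Lemma A.3 with $m$ of order $\log n$, small enough that $K$ and $\sum_i|w_i^\pm|$ are at most $Cn^{1/8}$. Give each respondent a uniformly drawn question. Estimate each share by $K/n$ times the number of affirmative answers to that question.

These estimates are unbiased with variances at most $K/n$, so their expected maximum error is at most $K/\sqrt n$. Hence $\mathbf E[\Psi^-(H)]$ is estimated uniformly over all pairs $(F_0,F_1)$, with expected error at most $Cn^{-1/4}$. By (A.6) and (A.7), it is within $C(\log n)^{-(s+1)}$ of take-up for every candidate. Select a candidate whose estimated value is within $1/n$ of the supremum.

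For the lower bound, use all the treatments of Section 4, with $J=\lceil\log_2(4n)\rceil$ and $m=16(1+J)$. There are at most $2^m\le n^C$ of them. Draw $T$ uniformly and let the population be $P_{1,T}$. By Lemma 4.1(iii), selecting any treatment other than $T$ costs $\tau\gamma$.

The PM knows the catalogue but not $T$, so (A.10) applies with $v=k=1$. She selects $T$ with average probability at most $\binom mJ^{-1}+1/8\le1/4$. Her regret is at least $3\tau\gamma/4\ge c(\log n)^{-(s+1)}$. ■

**Proof of Proposition 3.1:** We use the standard argument for one-way comparison of two numbers (see Miltersen et al., 1998). Put all covariate mass on a point shattered by $\mathcal G$. Draw independent fair bits $\sigma_1,\dots,\sigma_d\in\{0,1\}$, and give everyone the utility $\mathbf 1\{y\ge y^*\}$, where

$$4y^*=\sum_{j=1}^d\sigma_j2^{-j}+2^{-d-1}.$$

Given the seed, the survey contains at most $nk$ bits. By the chain rule, there is an index $i$ for which the mutual information between $\sigma_i$ and the data, given $\sigma_1,\dots,\sigma_{i-1}$, is at most $nk/d$ bits.

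Let $Y(1)$ be uniform on $\{0,1\}$, and let $4Y(0)=\sum_{j<i}\sigma_j2^{-j}+2^{-i}$. The gain is $1/2$ if $\sigma_i=1$ and $-1/2$ otherwise, so Assumption 2.3 holds. The mean treatment effect is at least $1/4$.

With $\lambda_*:=\min\{1,\overline\lambda\}$, take $q(y,x)=\lambda_*y$, $c_T=0$, $B=0$, and $c_O=\lambda_*/(8\overline\lambda)$. An offer is optimal exactly when $\sigma_i=1$, and a wrong decision costs at least $\lambda_*/8$. The program depends only on the first $i-1$ bits. By Fano's inequality, the probability of a wrong decision is at least $1/2-o(1)$ as $d\to\infty$. ■
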